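# GAUSSIAN ENVELOPES: A SHORT PROOF THAT MIXTURE PROPOSALS REACH THE OPTIMAL PRF VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Positive random features (PRF) estimate the softmax kernel by sampling, and their variance depends on the sampling law. The GMProp paper identifies the best law and proves that finite mixtures of spherical Gaussians approach its variance. That proof controls a relative error on a box and treats the tails separately. We give a shorter one: divide the optimal law by a wide Gaussian, approximate the quotient uniformly, add the error bound, and multiply back. Since products of Gaussians are Gaussian, the result is a finite Gaussian sum that lies above the optimal law everywhere and has almost the same mass. A one-line inequality then bounds the variance. We prove both theorems of the GMProp paper in full, with the same constants and without invoking any approximation theorem. The argument also gives a stronger, pointwise conclusion.

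## 1 INTRODUCTION

PRF attention replaces the kernel $e^{q^\top k}$ by an average over random features (Choromanski et al., 2021). GMProp samples these features from a Gaussian mixture and applies importance weights (Anonymous, 2026). Two theorems support that design. The first finds the proposal $\psi^*$ of least variance. The second, the *capacity theorem*, says that mixtures come arbitrarily close to this variance.

**What is simplified.** The first theorem is a form of a classical fact about importance sampling, and we derive it from one variance identity. Nearly all the work in the original proofs goes into the limit in the capacity theorem, and this is where our argument differs.

**Controlling a relative error.** The variance of a proposal $r$ is governed by $\int(\psi^*)^2/r$. A small absolute error is of no direct use, because $r$ is in the denominator and vanishes at infinity. The original proof therefore bounds $\nabla\log\psi^*$ on a box and tracks the ratio $\psi^*/r$ through a smoothing and a discretization. It covers the outside of the box with a second mixture and then balances four parameters.

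**Gaussian envelopes.** We construct a Gaussian sum that lies above the target, so that the denominator cancels. After division by a Gaussian, this takes only an absolute error bound, which fits in one display. The exact clause and the covering bound of the capacity theorem come from two other envelopes. Section 3 states the results, and Appendix A contains the complete proofs.

## 2 PRELIMINARIES

**PRF variance.** Write $g_{x,s}(\omega)=\mathcal N(\omega\mid x,s^2I_d)$, $p_I=g_{0,1}$ and $\phi^+_\omega(x)=e^{\omega^\top x-\|x\|^2/2}$. Fix finitely many queries $q_i$ and keys $k_j$ in $\mathbb R^d$, and pair weights $\mathcal P_{ij}\ge0$ that sum to one. The vectors are arbitrary, so every fixed choice of GMProp's input gauge is included. Put

$$x_{ij}=q_i+k_j,\qquad \kappa_{ij}=e^{q_i^\top k_j},\qquad M=\sum_{i,j}\mathcal P_{ij}\kappa_{ij}^2 .$$

The expected Monte Carlo variance of a density $\psi>0$ is

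$$V(\psi)=\sum_{i,j}\mathcal P_{ij}\operatorname{Var}_{\omega\sim\psi}\Big(\frac{p_I(\omega)}{\psi(\omega)}\,\phi^+_\omega(q_i)\,\phi^+_\omega(k_j)\Big)\in[0,\infty].$$

**Gaussian sums.** A *Gaussian sum* is a finite combination $\sum_c b_c\,g_{\mu_c,\sigma_c}$ with all $b_c\ge0$. It is a *mixture* if the $b_c$ are positive and sum to one. Let $V_C$ be the infimum of $V$ over mixtures with $C$ components. A component can be split into two equal halves, so $V_C$ is also the infimum over mixtures with at most $C$ components.

**Completing the square.** We use three facts, each checked by expanding an exponent. First,

$$p_I(\omega)\,\phi^+_\omega(q)\,\phi^+_\omega(k)=e^{q^\top k}\,g_{q+k,1}(\omega). \tag{1}$$

Second, the product $g_{x,s}\,g_{y,t}$ is a positive multiple of a spherical Gaussian density of width $(s^{-2}+t^{-2})^{-1/2}$. Third, a Gaussian divided by a wider one is also a multiple of a Gaussian: for $s>1$,

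$$\frac{g_{x,1}(\omega)}{g_{z,s}(\omega)}=s^d\exp\Big(\frac{\|x-z\|^2}{2(s^2-1)}\Big)\exp\Big(-\frac{s^2-1}{2s^2}\Big\|\omega-\frac{s^2x-z}{s^2-1}\Big\|^2\Big). \tag{2}$$

## 3 METHOD

### 3.1 THE TARGET

Define

$$h=\sum_{i,j}\mathcal P_{ij}\kappa_{ij}^2\,\mathcal N(\cdot\mid x_{ij},\tfrac12I_d),\qquad f=\Big(\sum_{i,j}\mathcal P_{ij}\kappa_{ij}^2\,g_{x_{ij},1}^2\Big)^{1/2}=(4\pi)^{-d/4}\sqrt h,\qquad Z=\int f. \tag{3}$$

Since $0<f\le\sum_{i,j}\sqrt{\mathcal P_{ij}}\,\kappa_{ij}\,g_{x_{ij},1}$, we have $0<Z<\infty$. The following are Theorems 1 and 2 of Anonymous (2026).

**Theorem 1 (The variance-optimal proposal, proved in Appendix A.1).** *Up to null sets, the only minimizer of $V$ among positive densities is $\psi^*=f/Z\propto\sqrt h$. It satisfies $V(\psi^*)+M=Z^2$.*

**Theorem 2 (Capacity, proved in Appendix A.3).**

*(a) For every $C\ge1$, $V(\psi^*)\le V_{C+1}\le V_C$.*

*(b) $V_C\to V(\psi^*)$ as $C\to\infty$.*

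*(c) Suppose the same $n$ points serve as queries and as keys, and $\mathcal P_{ij}=1/n^2$. Then $V_C=V(\psi^*)$ for all $C\ge n$.*

*(d) Split the pair sums $x_{ij}$ into $C$ groups, with group $c$ lying within distance $\delta$ of a centre $z_c$. Let $W_c$ be the sum of $\mathcal P_{ij}\kappa_{ij}^2$ over the pairs in group $c$. Then*

$$V_C\le V(\psi^*)+(B_C-1)\big(V(\psi^*)+M\big),\qquad B_C=\inf_{s>1}\ s^d\,e^{\delta^2/(2(s^2-1))}\,\frac{(4\pi)^{d/4}\sum_c\sqrt{W_c}}{\int\sqrt h}.$$

### 3.2 THE ENVELOPE

An *envelope* is a Gaussian sum $E$ with $E\ge f$ on all of $\mathbb R^d$. Its excess mass bounds the excess variance.

**Lemma 1 (Envelope bound, proved in Appendix A.2).** *If $E$ is an envelope with at most $C$ terms, then*

$$V_C-V(\psi^*)\le Z\Big(\int E-Z\Big).$$

### 3.3 WHY DIVIDE BY A GAUSSIAN

**The problem.** A uniform approximation of $f$ with error $\varepsilon$ becomes an upper bound when we add $\varepsilon$ to it. But the added constant has infinite mass, and the result is no longer a Gaussian sum.

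**The division.** We approximate $f/\gamma$ instead, where $\gamma=g_{0,2}$. If $U$ is a Gaussian sum within $\varepsilon$ of $f/\gamma$, then $(U+\varepsilon)\gamma$ lies above $f$. The multiplication keeps each term of $U$ Gaussian, and it turns the constant into one more Gaussian term, of mass $\varepsilon$.

**Lemma 2 (Tight envelopes, proved in Appendix A.2).** *For every $\varepsilon>0$ there is a Gaussian sum $E$ with $f\le E\le f+2\varepsilon\gamma$.*

**A stronger conclusion.** Given $\eta>0$, take $\varepsilon=\eta Z/2$. Then $\int E\le(1+\eta)Z$, so the finite mixture $r=E/\int E$ satisfies

$$\psi^*(\omega)\le(1+\eta)\,r(\omega)\qquad\text{for every }\omega\in\mathbb R^d. \tag{4}$$

Theorem 2(b) asserts only that the mean of $\psi^*/r$ under $\psi^*$ can be brought close to one. Equation 4 says the same of its supremum.

## 4 RELATED WORK

**Optimal proposals.** Sampling in proportion to the size of the integrand goes back to Kahn & Marshall (1953); see Owen (2013, Chapter 9). Sernau et al. (2024) obtain the optimum for random features with independent arguments, and Farzam et al. (2026) apply it to PRF attention. Our proof of Theorem 1 is the classical argument written as a variance identity, and we claim no new idea for it.

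The factorization behind Theorem 2(c) appears in Sernau et al. (2024) and in Proposition 4 of the GMProp paper. The envelope for (d) is the mixture of that paper's Proposition 5, and equation 2 only replaces a maximization by cases. Envelopes come from rejection sampling (von Neumann, 1951). Lemma 1 amounts to the fact that the Rényi divergence of order 2 is at most that of order $\infty$ (van Erven & Harremoës, 2014).

**Approximation by mixtures.** Uniform approximation by smoothing and discretizing is standard (Bacharoglou, 2010; Nguyen et al., 2020, Theorem 5), and equation 6 below is a Lipschitz version of it. Closure under products underlies Gaussian-sum filtering (Sorenson & Alspach, 1971). Measuring uniform error against a weight is the subject of weighted approximation (Lubinsky, 2007). The term $\varepsilon\gamma$ plays the part of the defensive component of Hesterberg (1995). Our contribution is to combine these facts so that uniform approximation yields an envelope directly. We know of no earlier use of this step for the capacity problem.

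**Other routes to the limit.** The only earlier proof of Theorem 2 that we know is the original, which Table 1 compares with ours. The closest recent result is Nguyen (2026, Theorem 4.2), which treats more general targets in the weaker Kullback–Leibler divergence. It too estimates a bounded region and its complement separately.

One could also assemble a proof of (b) from the literature. Take mixtures converging pointwise to $\psi^*$, add a fixed share of a mixture that dominates $\psi^*$ up to a constant, apply dominated convergence, and send the share to zero. This still needs an approximation estimate such as equation 6. Our single multiplication replaces all the steps after that estimate, and it also gives equation 4.

Table 1: The two proofs of $V_C\to V(\psi^*)$. Numbers in the middle column refer to the GMProp paper.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Regularity | bound on $\nabla\log\psi^*$ that grows with the box (Lemma 4) | $f/\gamma$ is Lipschitz |
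| Approximation | relative errors for cells and for smoothing (equations 28, 30, 31) | one absolute error bound |
| Tails | a separate dominating mixture (Lemma 3) | the added constant $\varepsilon$ |
| Variance | integrals inside and outside the box (equations 32–34) | $f^2/E\le f$ |
| Parameters chosen | defensive share, box, width, mesh | width, rounding level |
| Control of $\psi^*/r$ | in mean | at every point |

## 5 CONCLUSION

One variance identity gives the optimal PRF proposal, and three envelopes give the limit, the exact case and the covering bound of the capacity theorem. The limit needs no relative-error estimate, because Gaussian sums are closed under multiplication by a Gaussian. We chose the construction for brevity, and it uses asymptotically more components than the original grid. Theorem 2(b) asserts no component count, and neither construction explains why a few components work well in practice.

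## REFERENCES

Anonymous. GMProp: A learned importance-sampling proposal for PRF attention. Submission to ICLR 2027, 2026.

A. G. Bacharoglou. Approximation of probability distributions by convex mixtures of Gaussian measures. *Proceedings of the American Mathematical Society*, 138:2619–2628, 2010.

Krzysztof Choromanski et al. Rethinking attention with Performers. In *International Conference on Learning Representations (ICLR)*, 2021.

Amirhossein Farzam, Hossein Mobahi, Nolan Andrew Miller, and Luke Sernau. Data-aware random feature kernel for transformers. *arXiv:2603.04127*, 2026.

Tim Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 37(2):185–194, 1995.

Herman Kahn and Andrew W. Marshall. Methods of reducing sample size in Monte Carlo computations. *Journal of the Operations Research Society of America*, 1(5):263–278, 1953.

Doron S. Lubinsky. A survey of weighted polynomial approximation with exponential weights. *Surveys in Approximation Theory*, 3:1–105, 2007.

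Hien Duy Nguyen. Characterisations of Kullback–Leibler approximation by finite Gaussian mixtures. *arXiv:2604.10899*, 2026.

T. Tin Nguyen, Hien D. Nguyen, Faicel Chamroukhi, and Geoffrey J. McLachlan. Approximation by finite mixtures of continuous density functions that vanish at infinity. *Cogent Mathematics & Statistics*, 7(1):1750861, 2020.

Art B. Owen. *Monte Carlo Theory, Methods and Examples*. Stanford University, 2013.

Luke Sernau, Silvano Bonacina, and Rif A. Saurous. All random features representations are equivalent. *arXiv:2406.18802*, 2024.

Harold W. Sorenson and Daniel L. Alspach. Recursive Bayesian estimation using Gaussian sums. *Automatica*, 7(4):465–479, 1971.

Tim van Erven and Peter Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 60(7):3797–3820, 2014.

John von Neumann. Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, 12:36–38, 1951.

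## A PROOFS

### A.1 THE VARIANCE-OPTIMAL PROPOSAL

*Proof of Theorem 1.* By equation 1, the estimate for the pair $(i,j)$ is $\kappa_{ij}\,g_{x_{ij},1}/\psi$, which has mean $\kappa_{ij}$ under $\psi$. The squares of these estimates, weighted by $\mathcal P_{ij}$, sum to $(f/\psi)^2$. Since $f/\psi$ has mean $Z$,

$$V(\psi)+M=\int\frac{f^2}{\psi}=Z^2+\operatorname{Var}_{\psi}\Big(\frac f\psi\Big). \tag{5}$$

The last term is nonnegative, and it is zero exactly when $f/\psi=Z$ almost everywhere. □

### A.2 ENVELOPES

*Proof of Lemma 1.* After zero terms are dropped, $r=E/\int E$ is a mixture with at most $C$ components. By equation 5 and $f\le E$,

$$V_C+M\le V(r)+M=\Big(\int E\Big)\int\frac{f^2}{E}\le Z\int E.$$

Subtract $V(\psi^*)+M=Z^2$. □

*Proof of Lemma 2.*

*Divide.* The quotient $F=f/\gamma$ is the Euclidean norm of the vector with entries $\sqrt{\mathcal P_{ij}}\,\kappa_{ij}\,g_{x_{ij},1}/\gamma$. By equation 2, each entry is a multiple of a Gaussian density. Hence $F$ is Lipschitz, with some constant $L$, and is bounded above by a Gaussian sum.

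*Approximate.* For an integer $\ell\ge1$, let $[y]=\lfloor\ell y\rfloor/\ell$ coordinatewise if $\|y\|\le\ell$, and let $[y]=0$ otherwise. This rounding takes finitely many values, and in both cases $\|y-[y]\|\le(\sqrt d+\|y\|^2)/\ell$. For $\sigma>0$, the function

$$U(\omega)=\int F(y)\,g_{[y],\sigma}(\omega)\,dy$$

is therefore a Gaussian sum, with one term for each value of $[y]$.

As a function of $y$, $g_{y,\sigma}(\omega)$ is the density of $\mathcal N(\omega,\sigma^2I_d)$. Its Lipschitz constant $L_\sigma$ does not depend on $\omega$, and under it $\|y-\omega\|$ has mean at most $\sigma\sqrt d$. So for every $\omega$,

$$\begin{aligned}|U(\omega)-F(\omega)|&\le\int|F(y)-F(\omega)|\,g_{y,\sigma}(\omega)\,dy+\int F(y)\,\big|g_{[y],\sigma}(\omega)-g_{y,\sigma}(\omega)\big|\,dy\\&\le L\sigma\sqrt d+\frac{L_\sigma}{\ell}\int F(y)\big(\sqrt d+\|y\|^2\big)\,dy.\end{aligned} \tag{6}$$

The last integral is finite. Take $\sigma$ small and then $\ell$ large, so that $|U-F|\le\varepsilon$ everywhere.

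*Multiply back.* Now $F\le U+\varepsilon\le F+2\varepsilon$, so $E=(U+\varepsilon)\gamma$ satisfies $f\le E\le f+2\varepsilon\gamma$. It is a Gaussian sum, because each product $g_{[y],\sigma}\,\gamma$ is a positive multiple of a spherical Gaussian density. □

### A.3 CAPACITY

*Proof of Theorem 2.*

*(a)* The lower bound is Theorem 1. Monotonicity holds because $V_C$ is an infimum over mixtures with at most $C$ components.

*(b)* The envelope of Lemma 2 has mass at most $Z+2\varepsilon$. Once $C$ is at least its number of terms, (a) and Lemma 1 give $0\le V_C-V(\psi^*)\le2\varepsilon Z$. Since $\varepsilon>0$ is arbitrary, the limit follows.

*(c)* Call the points $u_1,\dots,u_n$. Applying equation 1 twice,

$$f(\omega)=p_I(\omega)\Big(\frac1{n^2}\sum_{i,j}\phi^+_\omega(u_i)^2\phi^+_\omega(u_j)^2\Big)^{1/2}=\frac1n\sum_i p_I(\omega)\,\phi^+_\omega(u_i)^2=\frac1n\sum_i e^{\|u_i\|^2}g_{2u_i,1}(\omega).$$

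Thus $f$ is its own envelope, with $n$ terms and mass $Z$. Lemma 1 and (a) give $V_C=V(\psi^*)$ for $C\ge n$.

*(d)* Fix $s>1$ and put $\beta=s^de^{\delta^2/(2(s^2-1))}$. The last factor in equation 2 is at most one, so $g_{x_{ij},1}\le\beta\,g_{z_c,s}$ whenever $x_{ij}$ is in group $c$. Hence

$$f\le\beta\Big(\sum_cW_c\,g_{z_c,s}^2\Big)^{1/2}\le\beta\sum_c\sqrt{W_c}\;g_{z_c,s}.$$

The right side is an envelope with $C$ terms, so Lemma 1 gives

$$V_C-V(\psi^*)\le\Big(\frac{\beta\sum_c\sqrt{W_c}}{Z}-1\Big)Z^2 .$$

Substitute $Z=(4\pi)^{-d/4}\int\sqrt h$ inside the bracket and $Z^2=V(\psi^*)+M$ outside it, and take the infimum over $s>1$. □
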